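# The exact cost of alternated inertia in the relaxed CQ method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the alternated inertial step in the relaxed CQ method of Shehu and Gibali affects the constraint violation of the last iterate. The constraint functions are 1-Lipschitz, the nonzero subgradients used have unit norm, and all bounds are uniform in the dimension. If only the first constraint is present and the inertial parameter is a constant $\theta\in(-1,5/4)$, the worst violation after $n$ iterations has exact order $n^{-\alpha(\theta)}$, where $\alpha$ consists of three explicit algebraic pieces. The exponent falls from $1/4$ at $\theta=0$ to $(2-\sqrt3)/4$ at $\theta=1$ and vanishes at $\theta=5/4$. Beyond that value the worst case grows without bound. No prescribed sequence of inertial parameters in $[0,1]$ improves on the order $n^{-1/4}$. With both constraints, we prove a power rate for all parameters admitted by Shehu and Gibali, and an exponent within $O(\sqrt\gamma\|A\|)$ of $\alpha(\theta)$ when the trial step $\gamma$ is small.

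**Keywords** Alternated inertia · Relaxed CQ method · Split feasibility problem · Last iterate · Worst-case analysis

## 1 Introduction

The split convex feasibility problem (SCFP) of Censor and Elfving [4] is to

$$\text{find } x\in C \text{ such that } Ax\in Q, \tag{1}$$

where $A\ne0$ is a real $m\times k$ matrix and $C\subseteq\mathbb R^k$, $Q\subseteq\mathbb R^m$ are closed and convex. We assume throughout that its solution set $S$ is nonempty. The basic solver is Byrne's CQ method [3],

$$x_{n+1}=P_C\big(x_n-\tau A^t(I-P_Q)Ax_n\big). \tag{2}$$

For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$ of convex functions, Yang [17], following Fukushima [6], replaced both sets in (2) by half-spaces built from subgradients. Qu and Xiu [13] added a line search and an extragradient correction.

Shehu and Gibali [16] combined this scheme with the alternated inertia of Mu and Peng [10], taking each step from

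$$w_n=\begin{cases}x_n,& n\text{ even},\\ x_n+\theta_n(x_n-x_{n-1}),& n\text{ odd}.\end{cases} \tag{3}$$

They proved that $\{x_{2n}\}$ is Fejér monotone and that $\{x_n\}$ converges, provided that

$$0\le\theta_n\le\theta<\frac{1-\mu}{1+\mu}, \tag{4}$$

where $\mu$ is the line search tolerance. They regard the freedom to take $\theta_n$ near 1 as an advantage, but give no rate. The rates for alternated inertia known to us concern averaged operators [8] or smooth composite problems [9], or require an error bound [15].

The iterates of a relaxed method need not satisfy either constraint. It is therefore natural to measure them by

$$\psi(x):=\max\{c(x),\,q(Ax),\,0\}.$$

Fejér-type inequalities bound the smallest violation seen so far, but not that of the current point. We ask: *what does the inertial parameter do to the violation of the iterate at which the method is stopped?*

Without inertia and without the second constraint, the method is Polyak's subgradient projection [12], which includes Agmon's most violated constraint rule [1]. For its last iterate, Zamani and Glineur [19] identified the order $n^{-1/4}$, and they reached $n^{-1/2}$ with a different scheme that uses momentum at every step. Last iterates under prescribed step sizes are studied in [2,7,14,18]. We know of no corresponding result for (3).

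We work with 1-Lipschitz $c$ and $q$ and with subgradients of norm 0 or 1. After scaling, this covers the treatment of the $\ell_1$-ball in [16]. The answer is expressed by

$$\alpha(\theta):=\begin{cases}\dfrac{2-\theta^2}{4(2+\theta)},& -1<\theta\le\sqrt3-1,\\[3mm] \dfrac{1}{2+2\sqrt{2/(1-\theta)}},& \sqrt3-1<\theta<\theta^*,\\[3mm] \dfrac{5-\theta-\sqrt{(1+\theta)(5+\theta)}}{8},& \theta\ge\theta^*,\end{cases} \tag{5}$$

where $\theta^*:=3(\sqrt{17}-3)/4\approx0.842$. Under these assumptions, with $x_0=x_1$ and worst cases taken over all dimensions, we prove the following.

- If $Q=\mathbb R^m$ and $\theta_n\equiv\theta\in(-1,5/4)$, the worst value of $\psi(x_n)/\operatorname{dist}(x_1,S)$ has exact order $n^{-\alpha(\theta)}$. For $\theta>5/4$ it tends to infinity (Theorem 4.3).
- No prescribed sequence $\theta_n\in[0,1]$ gives a better order than $n^{-1/4}$ (Theorem 4.4).
- With both constraints, a power rate holds whenever (4) does (Theorem 3.5). For constant $\theta\in(-1,5/4)$ and a small trial step $\gamma$, the exponent is at least $\alpha(\theta)-O(\sqrt\gamma\|A\|)$ (Theorem 3.4).

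The value $\alpha(0)=1/4$ is that of [19], although we do not use that paper's theorem. What is new is the dependence on $\theta$, the two changes of regime, and the threshold $5/4$.

Several tools are borrowed. Comparing iterates with moving, non-optimal points goes back to [14,18], and using a Moreau envelope as a potential to [5]. Polyak's step is viewed as a step on the squared violation in [11]. Lower bounds in which each step opens a new direction follow [7,18,19]. The additional ingredient here is a quadratic inequality linking the three points of one inertial cycle (Lemma 3.2), which produces the third piece of (5).

Section 2 contains two auxiliary lemmas. Section 3 recalls the method and proves the upper bounds, Section 4 constructs the worst cases, and Section 5 concludes.

## 2 Preliminaries

Write $a_+=\max\{a,0\}$. The metric projection onto a nonempty closed convex set $K$ is nonexpansive and satisfies

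$$\langle x-P_Kx,\;y-P_Kx\rangle\le0\qquad\forall y\in K. \tag{6}$$

For a convex function $\varphi:\mathbb R^k\to[0,\infty)$ and $\beta>0$, define

$$V(y,\beta):=\min_u\big\{\|y-u\|^2+\beta\varphi(u)^2\big\}.$$

**Lemma 2.1**

(i) *If $\varphi(z)=0$, then $V(y,\beta)\le\|y-z\|^2$. If $\varphi$ is $L$-Lipschitz, then $\varphi(y)^2\le(L^2+1/\beta)V(y,\beta)$.*

(ii) *Let $p,h>0$ and $e\in\mathbb R$, and suppose that*

$$\|y^+-u\|^2\le\|y-u\|^2-p\,\varphi(y)^2+2h\,\varphi(y)\varphi(u)+e\qquad\forall u. \tag{7}$$

*If $t\ge h/p$ and $\beta>t^2p$, then*

$$V(y^+,\beta-t^2p)\le\Big(1-\frac{2(tp-h)}{\beta}\Big)V(y,\beta)+e.$$

**Proof** Let $u$ attain $V(y,\beta)$. The first claim in (i) is clear. The second follows from $\varphi(y)\le\varphi(u)+L\|y-u\|$ and the Cauchy–Schwarz inequality.

For (ii), compare $u$ with $u+s(y-u)$, use the convexity of $\varphi$, and let $s\downarrow0$. This gives $\|y-u\|^2\le\beta\varphi(u)(\varphi(y)-\varphi(u))$, that is,

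$$V(y,\beta)\le\beta\varphi(u)\varphi(y).$$

Using the same $u$ in (7), we get

$$\begin{aligned}V(y^+,\beta-t^2p)&\le V(y,\beta)-p\varphi(y)^2+2h\varphi(y)\varphi(u)-t^2p\varphi(u)^2+e\\&\le V(y,\beta)-2(tp-h)\varphi(y)\varphi(u)+e.\end{aligned}$$

The last two displays prove (ii). □

For $\lambda>0$ and $\rho\ge1$, put

$$G=1+\lambda(2-\lambda)\rho^2,\qquad H=1+\lambda\rho,\qquad D=2H-G,\qquad J=2(2-\lambda)\rho H-G. \tag{8}$$

Let $\rho_*>1$ be the solution of $\lambda\rho_*(\rho_*-1)=1$.

**Lemma 2.2** *Let $\theta>-1$ and $\lambda=1+\theta$. Then*

$$\alpha(\theta)=\min_{1\le\rho\le\rho_*}\frac{G}{4H}<\frac12,$$

*and $\alpha(\theta)$ has the sign of $5/4-\theta$. In the three ranges of (5), the minimizer satisfies, respectively,*

(I) *$\rho=1$ and $J\ge0$;* (II) *$1<\rho<\rho_*$ and $J=0$;* (III) *$\rho=\rho_*$ and $J\le0$.*

**Proof** We have $\partial_\rho(G/H)=\lambda J/H^2$ and $\lambda J=(2-\lambda)H^2-2$. So $J$ increases with $\rho$ if $\lambda<2$, and is negative if $\lambda\ge2$. At $\rho=1$ we have $J=3-\lambda^2$, and $G/(4H)$ is the first expression in (5), which is below $1/2$.

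Put $v=\lambda\rho_*=(\lambda+\sqrt{\lambda^2+4\lambda})/2$, so that $\lambda=v^2/(1+v)$. At $\rho=\rho_*$,

$$\lambda J=v(4+v-v^2),\qquad \frac{G}{4H}=\frac{3-v}{4}.$$

Thus $J\le0$ there exactly when $v\ge(1+\sqrt{17})/2$, that is, when $\theta\ge\theta^*$. Also, $(3-v)/4$ is the third expression in (5), and $v=3$ means $\theta=5/4$.

In the remaining range the minimizer solves $J=0$. Then $H^2=2/(1-\theta)$ and $G/(4H)=(2-\lambda)\rho/2=1/(2+2H)$. □

## 3 The algorithm

Given $w_n$, choose $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, and define the affine minorants

$$\ell_n(x)=c(w_n)+\langle\xi_n,x-w_n\rangle,\qquad \ell_n'(x)=q(Aw_n)+\langle\zeta_n,Ax-Aw_n\rangle$$

of $c$ and $q\circ A$. Let

$$C_n=\{x:\ell_n(x)\le0\},\qquad Q_n=\{y:q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle\le0\},$$

and let $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$.

---

**Algorithm 1** (Shehu and Gibali [16], started at rest)

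1. Choose $\gamma>0$, $l,\mu\in(0,1)$, a sequence $\{\theta_n\}$ and $x_0=x_1\in\mathbb R^k$. Set $n=1$.
2. Form $w_n$ by (3).
3. Let $\tau_n$ be the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\bar x_n=P_{C_n}(w_n-\tau_n\nabla f_n(w_n))$ satisfies
$$\tau_n\|\nabla f_n(w_n)-\nabla f_n(\bar x_n)\|\le\mu\|w_n-\bar x_n\|.$$
4. Set $x_{n+1}=P_{C_n}(w_n-\tau_n\nabla f_n(\bar x_n))$, increase $n$ by one and return to Step 2.

---

We write $R=\operatorname{dist}(x_1,S)$. The following assumption is in force from now on, except in Remark 3.1(d).

**(N)** *The functions $c$ and $q$ are convex and 1-Lipschitz, and every $\xi_n$ and $\zeta_n$ has norm 0 or 1.*

Under (N),

$$P_{C_n}x=x-\ell_n(x)_+\,\xi_n,\qquad \nabla f_n(x)=\ell_n'(x)_+\,A^t\zeta_n. \tag{9}$$

These formulas also hold for a zero subgradient, since the corresponding minorant is then a nonpositive constant.

**Remark 3.1**

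(a) Assumption (N) can be met for maxima of finitely many distance functions, and for maxima of affine functions with unit gradients. It also holds for $c(x)=(\|x\|_1-t)/\sqrt k$ with the scaled sign vectors of [16, Example 4.1].

(b) Put $d_n=w_n-x_{n+1}$. By (3),

$$w_{n+1}=w_n-d_n\quad(n\text{ odd}),\qquad w_{n+1}=w_n-(1+\theta_{n+1})d_n\quad(n\text{ even}). \tag{10}$$

(c) Since $\nabla f_n$ is $\|A\|^2$-Lipschitz, we have $\underline\tau:=\min\{\gamma,\mu l/\|A\|^2\}\le\tau_n\le\gamma$. If $\gamma\|A\|^2\le\mu$, then $\tau_n\equiv\gamma$.

(d) Lipschitz continuity alone gives no uniform rate for Algorithm 1. In $\mathbb R^3$, take $Ax=x^3$, $q(y)=y$ and $c(x)=\max\{\phi(x^1),\delta(x^2-x^3)\}$. Here $\phi$ is the 1-Lipschitz Huber function, equal to $s^2/2$ on $[-1,1]$. Start at $(1,1,0)$ with $\theta_n\in[0,1)$. While $\phi$ is active, only the first coordinate of $w_n$ changes, and it is positive and strictly decreasing. Given $n\ge2$, we can thus choose $\delta\in(0,1/2)$ so that the second term is first active at $w_n$. Then $\tau_n\le\sqrt2\mu$ and $q(Ax_{n+1})=(2-\tau_n)/4>1/7$, although $R\le\sqrt2$.

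### 3.1 Convergence analysis

Let $\varphi:\mathbb R^k\to[0,\infty)$ be convex. Call $d$ an *$\varepsilon$-step for $\varphi$ at $y$* if

$$\|d\|\le(1+\varepsilon)\varphi(y),\qquad \langle d,y-u\rangle\ge(1-\varepsilon)\varphi(y)^2-(1+\varepsilon)\varphi(y)\varphi(u)\quad\forall u. \tag{11}$$

In the next two lemmas, $\theta_n\equiv\theta$, $\lambda=1+\theta$, and each $d_n$ is assumed to be an $\varepsilon$-step for $\varphi$ at $w_n$. We write

$$y_j=w_{2j+1},\qquad y_j'=w_{2j+2},\qquad b_j=\varphi(y_j),\qquad a_j=\varphi(y_j').$$

The symbol $O(\varepsilon)$ denotes a number that depends only on $\theta$ and $\varepsilon$, and is bounded by $\varepsilon$ times a constant depending on $\theta$.

The first lemma limits how much the violation can jump just before an inertial step.

**Lemma 3.2** *Let $\theta>-1$. For all sufficiently small $\varepsilon\ge0$ and all $j$,*

$$a_j^2\le B_1b_j^2+B_2(b_{j+1}^2-b_j^2),\qquad B_1=\rho_*^2+O(\varepsilon),\quad B_2=\frac{\rho_*^2}{2+\lambda\rho_*}+O(\varepsilon). \tag{12}$$

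**Proof** Let $d=d_{2j+1}$ and $d'=d_{2j+2}$. Apply (11) at $y_j'$ with $u=y_j$, and at $y_j$ with $u=y_{j+1}$. By (10),

$$\begin{aligned}-\langle d,d'\rangle&\ge(1-\varepsilon)a_j^2-(1+\varepsilon)a_jb_j,\\ \|d\|^2+\lambda\langle d,d'\rangle&\ge(1-\varepsilon)b_j^2-(1+\varepsilon)b_jb_{j+1}.\end{aligned}$$

Eliminating $\langle d,d'\rangle$ and using $\|d\|\le(1+\varepsilon)b_j$, we obtain

$$\lambda(1-\varepsilon)a_j^2\le(1+\varepsilon)(\lambda a_jb_j+b_jb_{j+1})+(3\varepsilon+\varepsilon^2)b_j^2.$$

Insert $2a_jb_j\le a_j^2/\rho_*+\rho_*b_j^2$ and $2b_jb_{j+1}\le b_j^2+b_{j+1}^2$. This gives

$$\big(\lambda(2-1/\rho_*)+O(\varepsilon)\big)a_j^2\le\big(2+\lambda\rho_*+O(\varepsilon)\big)b_j^2+(1+\varepsilon)(b_{j+1}^2-b_j^2).$$

Since $2+\lambda\rho_*=\lambda(2-1/\rho_*)\rho_*^2$, (12) follows. □

**Lemma 3.3** *For $\theta\in(-1,5/4)$ there are $\varepsilon_0,K>0$, depending only on $\theta$, with the following property. If $0\le\varepsilon\le\varepsilon_0$ and $\varphi$ is $(1+\varepsilon)$-Lipschitz and vanishes on $S$, then*

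$$\varphi(x_{n+1})\le31\,R\,n^{-\alpha(\theta)+K\varepsilon}\qquad\forall n\ge1.$$

**Proof** Take the minimizer $\rho$ of Lemma 2.2, evaluate (8) there, and set

$$t=\frac{2H}{G}=\frac1{2\alpha(\theta)}>1,\qquad \nu=\Big(\frac{\lambda}{t\rho}-\lambda(2-\lambda)\Big)_+=\Big(-\frac{\lambda J}{t\rho G}\Big)_+.$$

Thus $\nu=0$ except possibly in case (III), where $\rho=\rho_*$. Define

$$\begin{aligned}p_1&=2(1-\varepsilon)-(1+\varepsilon)^2-\nu B_1,& h_1&=1+\varepsilon,& t_1&=t,\\ p_2&=2\lambda(1-\varepsilon)-\lambda^2(1+\varepsilon)^2+\nu,& h_2&=\lambda(1+\varepsilon),& t_2&=\max\{t,h_2/p_2\}.\end{aligned}$$

Expanding the squares in (10) and using (11), we get for all $u$

$$\begin{aligned}\|y_j'-u\|^2&\le\|y_j-u\|^2-p_1b_j^2+2h_1b_j\varphi(u)-\nu B_1b_j^2,\\ \|y_{j+1}-u\|^2&\le\|y_j'-u\|^2-p_2a_j^2+2h_2a_j\varphi(u)+\nu a_j^2.\end{aligned} \tag{13}$$

By (12), the sum of the two final terms is at most $B(b_{j+1}^2-b_j^2)$, where $B=\nu B_2$. Put

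$$\eta_i=2(t_ip_i-h_i),\qquad \eta=\eta_1+\eta_2,\qquad \delta=t_1^2p_1+t_2^2p_2.$$

We first evaluate these numbers at $\varepsilon=0$. In every case $p_2>0$ and $p_1+p_2\rho^2=G$.

- In case (I), $tp_1-h_1=t-1>0$ and $tp_2-h_2=\lambda J/G\ge0$. Hence $t_2=t$ and $\eta=2(tG-H)=2H$.
- In cases (II) and (III), $p_2=\lambda/(t\rho)$, so $t_2=h_2/p_2=t\rho>t$ and $\eta_2=0$. Also $tp_1-h_1=tG-\lambda\rho-1=H$. Hence $p_1>0$ and again $\eta=2H$.

In all cases $\delta=t^2G=2tH>2$ and $\eta/\delta=2\alpha(\theta)\in(0,1)$. Moreover $B<1/3$, because $\nu\rho^2=1-p_1<1$ and $\lambda\rho_*>1$.

Consequently, for all sufficiently small $\varepsilon$, we have $p_i>0$, $\eta_i\ge0$, $(1+\varepsilon)^2\le3/2$ and

$$\nu\eta_2=0,\qquad 0\le B\le\tfrac13,\qquad \delta\ge2,\qquad \eta/\delta=2\alpha(\theta)+O(\varepsilon)\in(0,1).$$

Fix $N\ge0$. For $0\le j\le N$ let $\beta_j=\delta(N+1-j)$ and $V_j=V(y_j,\beta_j)$. Apply Lemma 2.1(ii) to the two lines of (13) in turn. Since $\nu\eta_2=0$, we obtain for $j<N$

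$$V_{j+1}\le\Gamma_jV_j+B(b_{j+1}^2-b_j^2),$$

where

$$\Gamma_j=\Big(1-\frac{\eta_1}{\beta_j}\Big)\Big(1-\frac{\eta_2}{\beta_j-t_1^2p_1}\Big)\in\big(0,e^{-\eta/\beta_j}\big].$$

Therefore $V_{j+1}-Bb_{j+1}^2\le\Gamma_j(V_j-Bb_j^2)$. Lemma 2.1(i) gives $V_0\le R^2$ and $V_N\ge b_N^2/2$. It follows that

$$\frac{b_N^2}{6}\le R^2\exp\Big(-\frac\eta\delta\sum_{i=2}^{N+1}\frac1i\Big)\le R^2\Big(\frac{N+2}{2}\Big)^{-\eta/\delta}.$$

Finally, $\varphi(x_{n+1})\le\varphi(w_n)+(1+\varepsilon)\|d_n\|\le\frac52\varphi(w_n)$ for every $n$. For $n\in\{2N+1,2N+2\}$ this yields

$$\varphi(x_{n+1})\le\tfrac{25}{4}b_N\le\tfrac{25}4\sqrt6\,R\,(n/4)^{-\eta/(2\delta)}\le31\,R\,n^{-\eta/(2\delta)}.\qquad\square$$

**Theorem 3.4** *Assume (N), and let $\theta_n\equiv\theta\in(-1,5/4)$.*

(i) *If $q\equiv-1$, so that $Q=\mathbb R^m$, then $c(x_{n+1})\le31\,R\,n^{-\alpha(\theta)}$ for all $n\ge1$.*

(ii) *For general $q$ there are $\kappa_0,K>0$, depending only on $\theta$, such that $\gamma\|A\|^2\le\min\{\mu,\kappa_0^2\}$ implies*

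$$\max\{c(x_{n+1}),\sqrt\gamma\,q(Ax_{n+1})\}\le31\,R\,n^{-\alpha(\theta)+K\sqrt\gamma\|A\|}\qquad\forall n\ge1.$$

**Proof** (i) Here $d_n=c(w_n)_+\xi_n$. By the subgradient inequality, this is a 0-step for $\varphi=c_+$, and Lemma 3.3 applies.

(ii) Put $\kappa=\sqrt\gamma\|A\|$ and assume $\kappa\le1/8$. By Remark 3.1(c), $\tau_n\equiv\gamma$. The function

$$\varphi(x)=\big(c(x)_+^2+\gamma\,q(Ax)_+^2\big)^{1/2}$$

is convex and $(1+\kappa)$-Lipschitz. We show that $d_n$ is a $12\kappa$-step for it.

Drop the index $n$, and put $c_0=c(w)$, $q_0=\sqrt\gamma\,q(Aw)$, $\phi=\varphi(w)$ and $g=\sqrt\gamma A^t\zeta$. Then $\|g\|\le\kappa$. By (9),

$$d=r\xi+sg,\qquad s=(q_0+\langle g,\bar x-w\rangle)_+,\qquad r=(c_0-s\langle\xi,g\rangle)_+.$$

Nonexpansiveness of $P_{C_n}$ gives $\|\bar x-w\|\le(c_0)_++\kappa(q_0)_+\le2\phi$. Hence

$$|s-(q_0)_+|\le2\kappa\phi,\qquad s\le3\phi,\qquad |r-(c_0)_+|\le3\kappa\phi.$$

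In particular, $\|d\|\le(1+6\kappa)\phi$, and $\sigma=(r^2+s^2)^{1/2}$ satisfies $|\sigma-\phi|\le4\kappa\phi$.

The definitions of $r$ and $s$ also give $rc_0\ge r^2-3\kappa\phi r$ and $sq_0\ge s^2-2\kappa\phi s$. Thus

$$rc_0+sq_0\ge\sigma(\sigma-4\kappa\phi)\ge(1-12\kappa)\phi^2.$$

For every $u$, the subgradient inequalities now yield

$$\langle d,w-u\rangle\ge r(c_0-c(u))+s(q_0-\sqrt\gamma\,q(Au))\ge(1-12\kappa)\phi^2-(1+4\kappa)\phi\,\varphi(u).$$

This proves (11) with $\varepsilon=12\kappa$. Lemma 3.3 applies with $\kappa_0=\min\{1/8,\varepsilon_0/12\}$. □

The next theorem allows backtracking and variable inertia, at the price of a non-sharp exponent.

**Theorem 3.5** *Assume (N) and (4). There are $K,a>0$, depending only on $\gamma,l,\mu,\theta$ and $\|A\|$, such that $\psi(x_{n+1})\le K\,R\,n^{-a}$ for all $n\ge1$.*

**Proof** Drop the index $n$, and put $x^+=x_{n+1}$, $\Delta=\|w-\bar x\|$ and $s=\ell'(\bar x)_+$. By (9),

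$$d=r\xi+\tau sA^t\zeta,\qquad r=\ell(w-\tau sA^t\zeta)_+,\qquad r\,\ell(x^+)=0.$$

As in [16, Lemma 3.2], the line search gives $\|x^+-\bar x\|\le\mu\Delta$, so that $\|d\|\le(1+\mu)\Delta$. Together with (6), it also gives

$$\begin{aligned}\|d\|^2+2\tau\langle\nabla f(\bar x),x^+-\bar x\rangle&\ge\Delta^2+\|x^+-\bar x\|^2+2\tau\langle\nabla f(\bar x)-\nabla f(w),x^+-\bar x\rangle\\&\ge(1-\mu^2)\Delta^2.\end{aligned}$$

Since $\ell,\ell'\le\psi$, we have for every $u$

$$\langle d,x^+-u\rangle\ge\tau s^2-(r+\tau s)\psi(u)+\tau\langle\nabla f(\bar x),x^+-\bar x\rangle.$$

Combining the last two displays,

$$2\langle d,w-u\rangle\ge\|d\|^2+(1-\mu^2)\Delta^2+2\tau s^2-2(r+\tau s)\psi(u).$$

Hence, for $1\le\lambda\le1+\theta$,

$$\|w-\lambda d-u\|^2\le\|w-u\|^2-\big[1-\mu^2-\theta(1+\mu)^2\big]\Delta^2-2\underline\tau s^2+4(r+\gamma s)\psi(u).$$

The bracket is positive by (4).

From $\ell(\bar x)\le0$ and $\ell'(\bar x)\le s$ we get $\psi(w)\le(1+\|A\|)\Delta+s$. In the other direction,

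$$\Delta\le(1+\gamma\|A\|)\psi(w),\qquad s\le\psi(w)+\|A\|\Delta,\qquad r\le\psi(w)+\gamma\|A\|s.$$

By (10), every pair $w_n,w_{n+1}$ therefore satisfies (7) with $\varphi=\psi$, $e=0$ and constants $h\ge p>0$ that depend only on the listed parameters.

Fix $N$ and apply Lemma 2.1(ii) with $t=2h/p$ and $\beta_n=t^2p(N+1-n)$. This gives

$$V(w_N,t^2p)\le R^2\prod_{i=2}^N\Big(1-\frac{p}{2hi}\Big)\le R^2\Big(\frac{N+1}2\Big)^{-p/(2h)}.$$

The function $\psi$ is $(1+\|A\|)$-Lipschitz, and $\|d_N\|$ is at most a constant times $\psi(w_N)$. Lemma 2.1(i) now proves the claim with $a=p/(4h)$. □

**Remark 3.6** In both settings of Theorem 3.4, the iterates also converge to a point of $S$, even when $1\le\theta<5/4$. Indeed, (13) with $u=z\in S$ shows that $\|y_j-z\|^2-Bb_j^2$ decreases by at least $p_1b_j^2$ in each cycle. This quantity is at least $\frac12\|y_j-z\|^2$. Hence $\sum_jb_j^2\le R^2/p_1$, and $\|y_j-z\|$ converges for every $z\in S$. All cluster points of $\{y_j\}$ lie in $S$, so $\{y_j\}$ converges, and so does $\{x_n\}$ because $d_n\to0$.

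In particular, the *best* violation is $O(n^{-1/2})$ for each such $\theta$. The dependence of the exponent on $\theta$ is a feature of the last iterate.

## 4 Worst-case examples

In this section $q\equiv-1$, so that $x_{n+1}=w_n-c(w_n)_+\xi_n$ whatever $A,\gamma,l,\mu$ are. For a prescribed sequence $\{\theta_i\}$, let

$$E_n:=\sup\frac{c(x_n)_+}{R}.$$

The supremum runs over all dimensions, all functions $c$ with $C\neq\emptyset$, all starting points outside $C$, and all choices of subgradients, subject to (N). Lower bounds on $E_n$ are also lower bounds for the general problem (1).

Put $\lambda_j=1+\theta_{2j+3}>0$. The first lemma turns a few scalar inequalities into a polyhedron.

**Lemma 4.1** *Let $N\ge1$ and $s_0>0$, and let $\rho_j\ge1$ and $\kappa_j>0$ be given for $0\le j\le N$. Let $H_j,D_j$ be the values of (8) at $(\lambda_j,\rho_j)$. Set $b_0=1$ and*

$$s_{j+1}=s_j+\kappa_j^2(D_j-H_j^2s_j),\qquad \frac{b_{j+1}}{b_j}=1-H_js_j+\kappa_j(D_j-H_j^2s_j). \tag{14}$$

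*Suppose that, for $0\le j\le N$,*

$$0<s_j\le\tfrac1{36},\qquad 1+\kappa_j\le\rho_j\le2-2s_j,\qquad \rho_j-1\le\min\Big\{\lambda_j\rho_j,\frac1{\lambda_j\rho_j}\Big\}, \tag{15}$$

$$b_j\le b_{j+1},\qquad \kappa_j\sum_{i=j}^NH_ib_i\le b_j. \tag{16}$$

*Then $E_n\ge\frac12\sqrt{s_0}\,b_{N-1}$ for $n\in\{2N,2N+1\}$.*

**Proof** Split $\mathbb R^{2N+3}$ orthogonally into a line $\mathbb Re$, with $\|e\|=1$, and planes $W_0,\dots,W_N$. Let $F_j=\mathbb Re\oplus W_0\oplus\dots\oplus W_j$ and $F_{-1}=\mathbb Re$. Start with $\pi_0=\sqrt{s_0}\,e$ and $y_0=0$.

Given $\pi_j\in F_{j-1}$ with $\|\pi_j\|^2=s_j$, choose unit vectors $g_j,g_j'\in\pi_j+W_j$ with

$$\langle g_j,g_j'\rangle=1-\rho_j.$$

This is possible because $1\le\rho_j\le2-2s_j$. The vector $v_j=g_j+\lambda_j\rho_jg_j'$ has $\|v_j\|^2=D_j$. It decomposes as $v_j=H_j\pi_j+\hat v_j$, where $\hat v_j\in W_j$ and $\|\hat v_j\|^2=D_j-H_j^2s_j$. Define

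$$\pi_{j+1}=\pi_j-\kappa_j\hat v_j,\qquad y_j'=y_j-b_jg_j,\qquad y_{j+1}=y_j-b_jv_j.$$

By (14), $\|\pi_{j+1}\|^2=s_{j+1}$ and

$$\langle\pi_{j+1},y_{j+1}-y_j\rangle=b_{j+1}-b_j. \tag{17}$$

Note that for $i<j$, both $g_j$ and $g_j'$ have orthogonal projection $\pi_{i+1}$ onto $F_i$.

Now let

$$c(x)=1+\max_{0\le j\le N}\max\{\langle g_j,x\rangle,\langle g_j',x\rangle\}.$$

Then $c(-e/\sqrt{s_0})=0$, so $R\le1/\sqrt{s_0}$ for the starting point $0$. We evaluate each affine piece $\ell=1+\langle g,\cdot\rangle$, with $g\in\{g_j,g_j'\}$, at all the points $y_i,y_i'$ with $i\le N$.

Put $\chi=\langle g,v_j\rangle$. By (15),

$$\chi=1-\lambda_j\rho_j(\rho_j-1)\in[0,1]\ \text{ if }g=g_j,\qquad \chi=\lambda_j\rho_j-(\rho_j-1)\ge0\ \text{ if }g=g_j'.$$

In either case,

$$\langle g,\pi_{j+1}\rangle=s_j-\kappa_j(\chi-H_js_j)\ge-\kappa_j\chi. \tag{18}$$

*Earlier points.* Summing (17) gives $\ell(y_i)=b_i$ for $i\le j$. For $i<j$, (18) applied to $g_i$ gives

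$$\ell(y_i')=b_i-b_i\langle\pi_{i+1},g_i\rangle\le(1+\kappa_i)b_i\le\rho_ib_i.$$

*The point $y_j'$.* Here $\ell(y_j')=0$ if $g=g_j$, and $\ell(y_j')=\rho_jb_j$ if $g=g_j'$.

*Later points.* Let $i>j$ and $y\in\{y_i,y_i'\}$. The projection of $y-y_{j+1}$ onto $F_j$ is $-T\pi_{j+1}$ for some $T\ge0$, and $\kappa_jT\le b_j$ by (16). Hence, by (18),

$$\ell(y)=b_j(1-\chi)-T\langle g,\pi_{j+1}\rangle\le b_j(1-\chi)+\chi\kappa_jT\le b_j\le b_i.$$

It follows that $c(y_i)=b_i$ and $c(y_i')=\rho_ib_i$, with $g_i\in\partial c(y_i)$ and $g_i'\in\partial c(y_i')$. With these subgradients, (10) shows that Algorithm 1 produces $w_{2i+1}=y_i$ and $x_{2i+2}=y_i'$. In particular, $c(x_{2N})\ge b_{N-1}$.

Finally, $x_{2N+1}=y_{N-1}-b_{N-1}(g_{N-1}+\rho_{N-1}g_{N-1}')$ lies in $F_{N-1}$. Therefore

$$c(x_{2N+1})\ge1+\langle\pi_N,x_{2N+1}\rangle\ge b_{N-1}(1-3\sqrt{s_N})\ge b_{N-1}/2.\qquad\square$$

We next choose the free parameters.

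**Lemma 4.2** *Let all $\lambda_j$ lie in a compact set $\Lambda\subset(0,\infty)$. Suppose that either $\rho=1$, or $\Lambda=\{\lambda\}$ with $\lambda\ge1$ and $1<\rho\le\rho_*$. Let $\omega_-$ and $\omega_+$ be the minimum and maximum of $D/H$ over $\Lambda$ at this $\rho$. If $\sigma\in(0,1)$ satisfies*

$$\sigma\sqrt{\omega_-\omega_+}-\sigma^2\omega_-<1-\sigma, \tag{19}$$

*then there is $K=K(\Lambda,\rho,\sigma)>0$ such that*

$$E_n\ge K\,n^{\sigma(1-\sigma)\omega_--1/2}\qquad\forall n\ge2.$$

**Proof** The hypotheses give $\rho<2$. They also give $\omega_->0$, since $D=[1-\lambda\rho(\rho-1)]+\lambda\rho[\lambda\rho-\rho+1]$.

Let $\bar H_j,\bar D_j$ be the values of (8) at $(\lambda_j,\rho)$, and put $\omega_j=\bar D_j/\bar H_j$. For $N=\lfloor n/2\rfloor$ and a large constant $M$, set

$$M_j=M+\sum_{i=j}^N\bar H_i,\qquad \kappa_j=\frac{\sigma}{M_j}\sqrt{\frac{\omega_-}{\omega_j}},\qquad \rho_j=\max\{\rho,1+\kappa_j\},\qquad s_0=\frac{\sigma^2\omega_-}{M_0}.$$

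The constants in the $O$-terms below depend only on $\Lambda,\rho,\sigma$.

We have $H_j=\bar H_j+O(1/M_j)$ and $D_j=\bar D_j+O(1/M_j)$. For large $M$, $\kappa_jH_j<1$ and $D_j>0$. Then (14) gives

$$0<s_j\le s_0+\sum_{i<j}\kappa_i^2D_i=O(1/M_j).$$

Substituting this back into (14), we find

$$s_{j+1}-s_j=\sigma^2\omega_-\Big(\frac1{M_{j+1}}-\frac1{M_j}\Big)+O(M_j^{-3}),\qquad\text{so}\qquad s_j=\frac{\sigma^2\omega_-}{M_j}+O(M_j^{-2}).$$

Consequently,

$$\frac{b_{j+1}}{b_j}=1+\frac{\eta_j\bar H_j}{M_j}+O(M_j^{-2}),\qquad \eta_j:=\sigma\sqrt{\omega_-\omega_j}-\sigma^2\omega_-\ge\sigma(1-\sigma)\omega_-. \tag{20}$$

For large $M$, conditions (15) and the first condition in (16) therefore hold. By (19), $1-\eta_i-\sigma$ is bounded below by a positive constant. Hence, for large $M$,

$$M_ib_i-M_{i+1}b_{i+1}=\bar H_ib_i\big(1-\eta_i+O(1/M)\big)\ge\sigma H_ib_i.$$

Summing over $j\le i\le N$ and using $\kappa_j\le\sigma/M_j$ gives the second condition in (16).

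Fix such an $M$, which does not depend on $N$. Since $\bar H_j/M_j=\log(M_j/M_{j+1})+O(M_j^{-2})$, (20) shows that $b_{N-1}$ is at least a positive constant times $N^{\sigma(1-\sigma)\omega_-}$. Also, $s_0$ is at least a positive constant times $1/N$. Lemma 4.1 completes the proof. □

**Theorem 4.3** *Let $\theta_n\equiv\theta$.*

(i) *If $-1<\theta<5/4$, there is $K_\theta>0$ such that*

$$K_\theta\,n^{-\alpha(\theta)}\le E_n\le31\,(n-1)^{-\alpha(\theta)}\qquad\forall n\ge2.$$

(ii) *If $\theta=5/4$, then $n^aE_n\to\infty$ for every $a>0$.*

(iii) *If $\theta>5/4$, then $E_n\to\infty$.*

*For each $n$, the lower bounds are realized by a polyhedron in dimension at most $n+3$.*

**Proof** The upper bound is Theorem 3.4(i). For the lower bounds, use Lemma 4.2 with $\Lambda=\{1+\theta\}$ and the minimizer $\rho$ of Lemma 2.2. Then $\omega_-=\omega_+=\omega:=2-4\alpha(\theta)$, and (19) reduces to $\sigma\omega<1$.

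In (i), $\omega<2$, and $\sigma=1/2$ gives the exponent $\omega/4-1/2=-\alpha(\theta)$. In (ii) and (iii), $\omega\ge2$. As $\sigma\uparrow1/\omega$, the exponent tends to $1/2-1/\omega$, which is zero in (ii) and positive in (iii). □

**Theorem 4.4** *Let $\underline\theta\in[0,1]$, and let $\{\theta_n\}$ be any prescribed sequence in $[\underline\theta,1]$. There is $K>0$, depending only on $\underline\theta$, such that*

$$E_n\ge K\,n^{-(2-\underline\theta^2)/(4(2+\underline\theta))}\ge K\,n^{-1/4}\qquad\forall n\ge2.$$

**Proof** Take $\Lambda=[1+\underline\theta,2]$, $\rho=1$ and $\sigma=1/2$. The ratio $D/H=(1+\lambda^2)/(1+\lambda)$ increases on $\Lambda$, and $\omega_+=5/3$. The left side of (19) is at most $\omega_+/4<1/2$. Lemma 4.2 therefore applies, and

$$\frac12-\frac{\omega_-}4=\frac{2-\underline\theta^2}{4(2+\underline\theta)}.\qquad\square$$

Table 1 lists some values. The ratio $\rho$ compares, in the extremal runs, the violation at an even iterate with that at the preceding extrapolated point.

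**Table 1** The exact exponent under (N), for $Q=\mathbb R^m$

| $\theta$ | $\sqrt2-2$ | $0$ | $1/3$ | $\sqrt3-1$ | $\theta^*$ | $1$ | $\uparrow5/4$ |
|---|---|---|---|---|---|---|---|
| $\alpha(\theta)$ | 0.293 | 0.250 | 0.202 | 0.134 | 0.110 | 0.067 | 0 |
| $\rho$ | 1 | 1 | 1 | 1 | 1.390 | 1.366 | 4/3 |

## 5 Final remarks

Under (N) and with $Q=\mathbb R^m$, the exponent $\alpha$ is strictly decreasing on $[0,5/4)$. Positive alternated inertia therefore worsens the order of the worst-case last-iterate violation, although it preserves Fejér monotonicity of the even iterates in the range (4). The number of iterations after which the violation is guaranteed to stay below $\epsilon R$ has order $\epsilon^{-4}$ at $\theta=0$ and $\epsilon^{-4(2+\sqrt3)}\approx\epsilon^{-14.9}$ at $\theta=1$. The best constant parameter is negative: $\theta=\sqrt2-2$ gives $\alpha=1-1/\sqrt2$. These statements concern worst cases in growing dimension, and do not contradict the gains reported in [16] on particular data.

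With both constraints, Theorems 3.4(ii) and 4.3 identify $\alpha(\theta)$ as the limit of the worst-case exponent when $\gamma\|A\|^2\to0$. We have not determined the exact exponent for a fixed positive value of $\gamma\|A\|^2$, nor the rate in a fixed dimension.
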